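# A Sharp Tail Threshold for Rank-Adaptive Bernstein–von Mises Limits in Compressed Tensor Mixed Models with Dense Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian tensor regression is usually fitted with more CP components than the data need, and a shrinkage prior is expected to remove the surplus. We identify the priors that do so in the compressed mixed-effects tensor (CoMET) model. The answer depends on the tails of the local scales, and the critical moment for a tensor of order $D$ is $2D/(D-1)$. We assume Gaussian covariates, with isotropic fixed-effects covariates independent of the random-effects covariates. We also assume fixed ranks and cluster size, comparable mode dimensions, and dense true factors. The sample size is at most polynomial in the sum of the mode dimensions and need exceed that sum only by a polylogarithmic factor.

If the local scales have an infinite moment below the critical order, as under the Horseshoe prior, the posterior is asymptotically Gaussian in Wasserstein distance, with the same limit as when the rank is known. This gives the exact first-order prediction error and nominal average coverage of entrywise credible intervals. If the critical moment is finite, as for Gaussian and Laplace entries, the conclusion fails in an example where the model is correct and the true factors follow the prior.

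**Keywords:** Bernstein–von Mises theorem; Horseshoe prior; mixed-effects model; overfitted rank; random projection; tensor decomposition

## 1 Introduction

Mixed-effects models with tensor covariates have two high-dimensional parameters: the coefficient tensor and the covariance of the random slopes. The CoMET model of Sarkar et al. (2026) reduces both. It writes the coefficient as a sum of $K$ rank-one tensors with Horseshoe priors on their margins, and it compresses the covariance by mode-wise random projections. In their simulations, the credible intervals have nearly nominal coverage once $K$ reaches the true rank, and they remain narrow when $K$ is larger.

Existing theory does not explain this behavior. Sarkar et al. (2026), building on Sarkar et al. (2025), prove that the prediction risk vanishes for a simplified posterior. They take an unstructured coefficient with fewer entries than observations, a known error variance, truncated priors, and random-effects covariates with vanishing variance. They conjecture a counterpart for the low-rank model.

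A distributional result faces two further obstacles. An overfitted CP model is singular, so the classical Bernstein–von Mises theorem does not apply even in fixed dimension (Watanabe, 2009). The compressed likelihood is also misspecified, which can invalidate credible intervals (Kleijn and van der Vaart, 2012).

For independent observations, the Bayesian tensor literature provides consistency and contraction rates (Suzuki, 2015; Guhaniyogi et al., 2017; Guhaniyogi, 2017; Casarin et al., 2025). Some of these results allow an unknown rank. A rate cannot settle the present question, because surplus components can be as large as the entire estimation error without changing its order. Distributional results are available for non-Bayesian estimators, including tensor estimators of known rank (Xia et al., 2022) and matrix estimators with an over-specified rank (Choi et al., 2023). We know of no Bernstein–von Mises theorem for an overfitted CP regression of growing dimension.

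The closest result in spirit is that of Rousseau and Mengersen (2011). They show that surplus components of a fixed-dimensional mixture are emptied when the prior on the weights has enough mass near zero. The component scales in CoMET are intended to play this role. We find that, with the prior on these scales held fixed, the outcome is decided by the tails of the *local* scales. Heavy tails are known to produce compressible vectors (Amini et al., 2011; Gribonval et al., 2012) and to adapt to smoothness (Agapiou and Castillo, 2024). Here they adapt to rank, and they do so for some priors with finite variance.

We prove three results under the assumptions of Section 3, which include Gaussian covariates and dense true factors. Let $p$ be the sum of the mode dimensions and $N$ the sample size.

1. For a broad class of local scales, the posterior contracts at rate $(p/N)^{1/2}$, without a logarithmic factor. Its projection on the tangent space at the truth is asymptotically Gaussian (Theorem 3.1).
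2. If a moment of order below $2D/(D-1)$ is infinite, the whole posterior has this Gaussian limit for every fixed $K$ at least as large as the true rank (Theorem 3.2). This covers the unmodified CoMET prior. It gives a sharp, in-probability form of the conjectured risk result, together with average coverage (Corollary 3.3).
3. If the moment of order $2D/(D-1)$ is finite, surplus components can remain as large as the whole estimation error (Theorem 3.4).

## 2 Methodology

### 2.1 Background

There are $n$ subjects with $m$ observations each, and $N=nm$. The data follow

$$
y_{ij}=\langle\mathcal X_{ij},\mathcal B^0\rangle+u_{ij},\qquad u_{ij}=\langle\mathcal Z_{ij},\mathcal A_i\rangle+e_{ij},
\tag{1}
$$

where $\mathcal X_{ij}\in\mathbb R^{p_1\times\cdots\times p_D}$, $\mathcal Z_{ij}\in\mathbb R^{q_1\times\cdots\times q_D}$ and $D\ge2$. Put $p=\sum_dp_d$ and $p^*=\prod_dp_d$. We identify tensors with their vectorizations and write $\|\cdot\|$ for the Euclidean or Frobenius norm. The matrices $X_i$ and $Z_i$ have the covariates of subject $i$ as rows, and $X$ stacks the $X_i$.

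Let $S_d,R_d\in\mathbb R^{k_d\times q_d}$ be the projection matrices, and put $k^*=\prod_dk_d$. The CoMET likelihood treats the $y_i$ as independent $\mathcal N(X_i\mathcal B,\Omega_i)$ vectors, where

$$
\Omega_i=\tau^2\Big\{I_m+Z_i\Big(\bigotimes_dS_d^\top\Gamma_dR_dR_d^\top\Gamma_d^\top S_d\Big)Z_i^\top\Big\}.
\tag{2}
$$

The covariance parameter is $\theta=(\tau^2,\Gamma_1,\dots,\Gamma_D)$. A priori, $\tau^2\sim\mathcal{IG}(a_0,b_0)$ and the entries of $\Gamma_d\in\mathbb R^{k_d\times k_d}$ are $\mathcal N(0,\sigma_d^2)$. The coefficient is

$$
\mathcal B=\sum_{g=1}^K\beta_{1g}\circ\cdots\circ\beta_{Dg},\qquad \beta_{dg}=s_gH_{dg},\qquad s_g=\tau\delta_g,
\tag{3}
$$

where $\delta_g$ is standard half-Cauchy and $H_{dg}$ is column $g$ of a $p_d\times K$ matrix $H_d$. Each entry of $H_d$ is a copy of $H=\lambda z$, where $z$ is standard normal and $\lambda>0$ is a local scale. All the underlying variables are independent.

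A half-Cauchy $\lambda$ gives the Horseshoe prior (Carvalho et al., 2010) and is exactly the CoMET specification. Other laws of $\lambda$ give Gaussian, Laplace or Student entries. We denote the posterior by $\Pi_N$.

### 2.2 The Limiting Gaussian Distribution

Suppose that $\mathcal Z_{ij}$, $\mathcal A_i$ and $e_{ij}$ are independent centered Gaussians with covariances $\Xi=\bigotimes_d\Xi_d$, $\Sigma=\bigotimes_d\Sigma_d$ and $\tau_0^2$. In general, (2) cannot represent the covariance of $u_i$ given $Z_i$. It does represent the covariance given the *compressed* covariates, as we now show.

Write $\mathcal Z_{ij}=\Xi^{1/2}\zeta_{ij}$ with $\zeta_{ij}$ standard normal. The matrix $Q=\bigotimes_d(S_d\Xi_dS_d^\top)^{-1/2}S_d\Xi_d^{1/2}$ has orthonormal rows. Let $G_i$ be the $m\times k^*$ standard Gaussian matrix with rows $(Q\zeta_{ij})^\top$. Then (2) reads $\Omega_i=\tau^2I_m+G_i\Psi G_i^\top$, where $\Psi$ ranges over all Kronecker products of positive semidefinite matrices. The vectors $(I-Q^\top Q)\zeta_{ij}$ are independent of $G_i$ and of each other. Therefore

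$$
\mathbb E(u_iu_i^\top\mid G_i)=\Omega_{0i}:=v_0I_m+G_i\Psi_0G_i^\top,
\tag{4}
$$

where $\Psi_0=Q\Xi^{1/2}\Sigma\Xi^{1/2}Q^\top$ and $v_0=\tau_0^2+\operatorname{tr}(\Xi\Sigma)-\operatorname{tr}\Psi_0\ge\tau_0^2$. Since $\Psi_0$ is a Kronecker product, (4) equals (2) at some $\theta_0$.

Let $\Omega$ and $\Omega_0$ be block diagonal with blocks $\Omega_i$ and $\Omega_{0i}$, and define

$$
J=\frac{\mathbb E\operatorname{tr}\Omega_{01}^{-1}}m,\qquad \sigma^2=\frac1{NJ},\qquad \mathcal Y=\sigma\,\frac{X^\top\Omega_0^{-1}u}{\|\Omega_0^{-1}u\|}.
$$

Jensen's inequality places $J$ between $1/\operatorname{Var}(u_{11})$, which corresponds to ordinary least squares, and $m^{-1}\mathbb E\operatorname{tr}\{\operatorname{Cov}(u_1\mid Z_1)^{-1}\}$, which corresponds to a known covariance. If $X$ is standard Gaussian and independent of $(Z,u)$, then $\mathcal Y\sim\mathcal N(0,\sigma^2I)$.

Let $\mathcal B^0=\sum_{l=1}^rU_{1l}\circ\cdots\circ U_{Dl}$, where $U_{dl}$ is column $l$ of a matrix $U_d\in\mathbb R^{p_d\times r}$ of rank $r$. For $E=(E_1,\dots,E_D)$ with $E_d\in\mathbb R^{p_d\times r}$, put

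$$
\mathcal LE=\sum_{d=1}^D\sum_{l=1}^rU_{1l}\circ\cdots\circ E_{dl}\circ\cdots\circ U_{Dl}.
$$

The range $T$ of $\mathcal L$ is the tangent space at $\mathcal B^0$ to the tensors of rank $r$. Its dimension is $d_T=r(p-r)$ if $D=2$, and $d_T=r(p-D+1)$ if $D\ge3$. Let $P_T$ and $P_\perp$ project on $T$ and its orthogonal complement. The limit in our theorems is

$$
\mathcal N(\widehat{\mathcal B},\sigma^2P_T),\qquad \widehat{\mathcal B}=\mathcal B^0+P_T\mathcal Y.
$$

It does not depend on $K$, and its covariance equals the sampling covariance of its center.

## 3 Theoretical Properties

We let $p\to\infty$, holding fixed $D$, $m$, $1\le r\le K$, the hyperparameters and the law of $\lambda$. The following conditions involve constants $C_0$ and $\gamma\in(0,1]$.

**(A1)** The entries of $X$ are independent standard normal variables, independent of the Gaussian variables in Section 2.2. Moreover, $\tau_0^2\ge1/C_0$ and $\tau_0^2+\operatorname{tr}(\Xi\Sigma)\le C_0$. The projections are held fixed, and the eigenvalues of each $(S_d\Xi_dS_d^\top)\otimes(R_dR_d^\top)$ lie in $[1/C_0,N^{C_0}]$.

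**(A2)** The dimensions satisfy $p_d\ge p/C_0$, $k^*\le(\log N)^{C_0}$, $N\le p^{C_0}$ and $p\,(k^*)^4(\log N)^6=o(N)$.

**(A3)** Let $x_{dj}$ be row $j$ of $\sqrt p\,U_d$. For every $d$, every unit vector $a\in\mathbb R^r$ and every $t\ge1/N$,

$$
\sum_j\|x_{dj}\|^{2+\gamma}\le C_0p,\qquad \#\{j:|\langle a,x_{dj}\rangle|\le t\}\le C_0t^\gamma p.
$$

**(A4)** For all $x>0$, $\mathbb P(\lambda\le x)\le C_0x$ and $\mathbb P(\lambda>x)\le C_0x^{-\gamma}$.

Assumption (A1) allows a full-rank $\Sigma$ and random effects that account for most of the noise. Its eigenvalue condition holds with probability tending to one for the Gaussian projections used in CoMET when $\Xi_d=I$, $2k_d\le q_d$ and $q_d\to\infty$ polynomially. Assumption (A2) allows $p^*\gg N$.

Assumption (A3) is what we mean by dense factors. It holds with probability tending to one when the rows are sampled independently from a fixed bounded density with more than two moments, or from the prior when $H$ has more than two moments. This follows from the Vapnik–Chervonenkis inequality for slabs and $N\le p^{C_0}$. Assumption (A4) holds for Horseshoe, Student, Laplace and Gaussian entries.

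Write $\Delta=\mathcal B-\mathcal B^0$, $\varepsilon=(p/N)^{1/2}$ and $\alpha_D=2D/(D-1)$. Let $W_2$ be the quadratic Wasserstein distance. Since $\sigma^2d_T\asymp\varepsilon^2$, the spread of the limiting distribution is of order $\varepsilon$.

**Theorem 3.1.** *Under (A1)–(A4), $\int\|\Delta\|^2d\Pi_N=O_P(\varepsilon^2)$ and*

$$
W_2\big\{\Pi_N(P_T\Delta\in\cdot),\ \mathcal N(P_T\mathcal Y,\sigma^2P_T)\big\}=o_P(\varepsilon).
$$

The remaining question is whether $P_\perp\Delta$ is negligible.

**Theorem 3.2.** *Assume (A1)–(A4). If $K=r$, or if $\mathbb E\lambda^\alpha=\infty$ for some $0<\alpha<\alpha_D$, then*

$$
W_2\big\{\Pi_N(\mathcal B\in\cdot),\ \mathcal N(\widehat{\mathcal B},\sigma^2P_T)\big\}=o_P(\varepsilon).
$$

*In particular, this holds for the CoMET prior and every fixed $K\ge r$.*

For an entry $\mathbf j$, put $\sigma_{\mathbf j}^2=\sigma^2(P_T)_{\mathbf{jj}}$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following hold.*

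*(a) If $\bar{\mathcal B}$ is the posterior mean, then*

$$
\|\bar{\mathcal B}-\mathcal B^0\|^2=\{1+o_P(1)\}\frac{d_T}{NJ},\qquad \int\frac{\|X\Delta\|^2}N\,d\Pi_N=\{2+o_P(1)\}\frac{d_T}{NJ}.
$$

*(b) Consider the equal-tailed credible intervals for the entries at a fixed level $1-a$. For every $\zeta>0$, all but a fraction $o_P(1)$ of them have endpoints within $\zeta\sigma_{\mathbf j}$ of $\widehat{\mathcal B}_{\mathbf j}\pm z_{1-a/2}\sigma_{\mathbf j}$. The fraction that cover the true entry converges in probability to $1-a$.*

The average of $\sigma_{\mathbf j}^2$ is $d_T/(NJp^*)$. In squared width, the limiting intervals are thus smaller by a factor of order $p/p^*$ than intervals that ignore the low rank.

For the converse, consider the following correctly specified experiment. Take $q_d=k_d=1$ and $S_d=R_d=\Xi_d=1$. Draw $\theta$ uniformly from $[1,2]\times[0,1]^D$. Draw $\mathcal B^0$ as a sum of $r$ components of the form (3), with the $H_{dg}$ from their prior and each $\sqrt p\,s_g$ uniform on $[1,2]$. Generate the data from the working model with standard Gaussian $X$. For suitable constants, (A1) holds and (A3) holds with probability tending to one.

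**Theorem 3.4.** *Assume (A2), (A4), $K>r$ and $\mathbb E\lambda^{\alpha_D}<\infty$. In the experiment above,*

$$
\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ \mathbb E\,\Pi_N\big(\|P_\perp\Delta\|\le\eta\varepsilon\big)=0.
$$

*Hence the conclusion of Theorem 3.2 fails.*

For Student entries, the threshold is four degrees of freedom for matrices and three for third-order tensors. The two theorems leave open only those laws in (A4) whose critical moment is infinite while all lower moments are finite.

The exponent has a simple interpretation. Suppose that $H$ has tail index $\alpha>2$. The largest $\eta p$ coordinates of a margin then carry a fraction of order $\eta^{1-2/\alpha}$ of its squared norm. A surplus component of norm $\varepsilon$ therefore contains a subtensor whose squared signal-to-noise ratio is of order $p\,\eta^{D(1-2/\alpha)}$. Pure noise produces at most $p\,\eta\log(1/\eta)$ over all low-rank subtensors of that size. If $D(1-2/\alpha)<1$, which means $\alpha<\alpha_D$, the first quantity dominates for small $\eta$ and the data refute the component. With lighter tails, the component is spread too evenly to be refuted.

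The proofs are in the supplementary material. They must also handle components that duplicate or cancel one another, and the pole of the Horseshoe density.

## 4 Discussion

Under our assumptions, the two reductions in CoMET have separate effects. Covariance compression determines the information $J$, and (4) keeps the posterior variance equal to the sampling variance. Overfitting the rank has no first-order cost when the local scales have heavy enough tails. The Horseshoe is therefore useful even when the true factors are not sparse.

The results have several limits. Assumption (A3) excludes factors with a positive fraction of exact zeros, such as those simulated by Sarkar et al. (2026), and we do not expect the same Gaussian limit for very sparse factors. Like their theory, ours takes $X$ independent of $Z$. The coverage statement is an average over entries. Finally, all statements concern the exact posterior and do not bound the running time of a sampler.

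# Supplementary Material

## A Proofs of the Theoretical Properties

Constants $c,C>0$ may change between lines, and $p$ is large. A tensor is *low-rank* if each of its mode-wise matricizations has rank at most $K+r$. Let $\Pi$ be the prior law of $(s,H_1,\dots,H_D)$ given $\tau=1$. For $\tau$ in a compact subset of $(0,\infty)$, the prior given $\tau$ lies between $c\Pi$ and $C\Pi$. Let $\phi_\theta$ be the $\mathcal N(0,\Omega)$ density, and put

$$
\ell(\Delta)=\sigma^{-2}\big\{\langle\mathcal Y,\Delta\rangle-\|\Delta\|^2/2\big\}.
$$

For fixed $\Delta$, $e^{\ell(\Delta)}$ is the likelihood ratio for shifting $\mathcal Y$ by $\Delta$, so its mean is one.

We use three standard facts.

**(F1)** The $L^1$, $L^2$ and $L^4$ norms of a Gaussian polynomial are equivalent, with constants depending only on the degree (Janson, 1997, Chapter 5).

**(F2)** The low-rank tensors of unit norm have $\eta$-nets of size $(C/\eta)^{Cp}$ (Rauhut et al., 2017). By Dudley's bound and Gaussian concentration, their largest inner product with a standard Gaussian tensor exceeds $C\sqrt p+t$ with probability at most $e^{-t^2/2}$.

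**(F3)** If $\nu$ is Gaussian with covariance $\sigma^2I$ on a Euclidean space, then $W_2^2(\mu,\nu)\le2\sigma^2\mathrm{KL}(\mu\|\nu)$ (Talagrand, 1996).

By (A3), $U_d$ has singular values in $[c,C]$, and so does every submatrix containing at least half its rows. The nonzero singular values of $\mathcal L$ also lie in $[c,C]$. To see this, make a well-conditioned change of basis in each mode so that the $U_{dl}$ become coordinate vectors. Then $\mathcal L$ maps coordinate vectors to coordinate tensors, at most $D$ to each. Counting these tensors gives the formula for $d_T$.

### A.1 Proof of Theorem 3.1

All bounds involving the data hold with probability tending to one.

*Step 1: localization.* Lemma A.1(a) lets us restrict the posterior to $\theta\in\Theta$ and $\|\Delta\|\le1$. After integrating out $\theta$, Lemma A.1(b) shows that its density with respect to $\Pi$ is proportional to

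$$
\exp\{\ell(\Delta)+o(p+N\|\Delta\|^2)\}.
\tag{5}
$$

By Lemma A.1(c), the exponent lies between $-Cp-CN\|\Delta\|^2$ and $Cp-cN\|\Delta\|^2$. Lemma A.2(a) bounds the normalizing constant below by $(c\varepsilon)^{rp}$. For $\varepsilon\le t\le1$, Lemma A.2(b) then bounds the posterior mass of $\{t/2<\|\Delta\|\le t\}$ by $(Ct/\varepsilon)^{rp}e^{-cNt^2}$. Summing over dyadic $t$ gives, for a large constant $M$,

$$
\int(1+\|\Delta\|^2)\,1\{\|\Delta\|>M\varepsilon\}\,d\Pi_N\le2e^{-p}=o(\varepsilon^2).
\tag{6}
$$

This proves the first assertion. In the same way, Lemma A.2(c) gives a constant $L$ with $\Pi_N(\mathcal H_L)\to1$.

*Step 2: comparison with a Gaussian law.* On $\mathcal H_L\cap\{\|\Delta\|\le M\varepsilon\}$, Lemma A.3 separates $r$ main components from the sum $\mathcal R$ of the others, and

$$
\Delta=\xi+\mathcal R+O(\varepsilon^2),\qquad \xi=\mathcal LE,\qquad \|\xi\|+\|\mathcal R\|\le C\varepsilon.
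\tag{7}
$$

The remainder is low-rank. With $\xi'=\xi+P_T\mathcal R$, it follows that

$$
\ell(\Delta)=\ell(\xi')+\ell(P_\perp\mathcal R)+o(p).
$$

There are boundedly many choices of the main components. For each choice, they are independent of the others under $\Pi$.

Choose $M'$ in Lemma A.4 so large that $\nu=\mathcal N(P_T\mathcal Y,\sigma^2P_T)$ gives mass at least $1/2$ to the ball in Lemma A.4(c). By (A4), all entries of the $H_d$ are at most $p^C$ with probability at least $1/2$. Taking the surplus scales polynomially small therefore shows that $\Pi(\|\mathcal R\|\le\varepsilon^2)\ge N^{-C}$. Hence the normalizing constant of (5) is at least

$$
w\,e^{-o(p)}\int_Te^{\ell(\xi)}d\xi.
$$

The exponent in (5) is $O(p)$ in absolute value on balls of radius $C\varepsilon$. The exceptional set in Lemma A.4(b) thus has vanishing posterior mass. Outside it, apply Lemma A.4(a) and translate $\xi$ by $P_T\mathcal R$. We obtain a set $\mathcal G$ with $\Pi_N(\mathcal G)\to1$ on which (7) holds and

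$$
\Pi_N(\mathcal G,\ d\xi',\ d\mathcal R)\le e^{o(p)}\,\nu(d\xi')\,e^{\ell(P_\perp\mathcal R)}\,\Pi(d\mathcal R).
\tag{8}
$$

Here $\Pi(d\mathcal R)$ is the prior of $K-r$ components.

*Step 3: transport.* Markov's inequality gives $\int e^{\ell(P_\perp\mathcal R)}\Pi(d\mathcal R)\le p$. Thus the posterior law of $\xi'$ given $\mathcal G$ has density at most $e^{o(p)}$ with respect to $\nu$. By (F3), its $W_2$ distance from $\nu$ is $o(\varepsilon)$. On $\mathcal G$ we have $P_T\Delta=\xi'+O(\varepsilon^2)$. By (6), the complement of $\mathcal G$ contributes $o(\varepsilon^2)$ to the transport cost. ∎

### A.2 Proof of Theorem 3.2

By Theorem 3.1, (6) and (7), it suffices to show that $\Pi_N(\mathcal G,\|\mathcal R\|\ge\zeta\varepsilon)\to0$ for every $\zeta>0$. This is immediate if $K=r$. For $K>r$ we use a scan over subtensors, as in submatrix detection (Butucea and Ingster, 2013).

Fix a large constant $b$, take $\eta$ from Lemma A.6, and put $\bar\eta=\eta\log(1/\eta)$. Let $\mathbb V$ be the set of tensors $\mathcal V$ such that

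$$
|\langle\mathcal V,\mathcal F\rangle|\le\sigma(C_1p\bar\eta)^{1/2}\|\mathcal F\|
$$

for all low-rank $\mathcal F$ supported on a product of sets, each with at most $2K\eta p$ indices. There are at most $e^{Cp\bar\eta}$ such products. Applying (F2) to each gives $\mathbb P(\mathcal Y\in\mathbb V)\to1$, with $C_1$ independent of $\eta$ and $b$.

By Lemmas A.5 and A.6, outside a set of prior probability $e^{-cp}$ there is such a product $F$ for which the restriction $\mathcal R_F$ satisfies

$$
\|\mathcal R_F\|^2\ge b\bar\eta\|\mathcal R\|^2,\qquad \|P_T\mathcal R\|\le\|\mathcal R_F\|/2.
$$

In particular, $\langle P_\perp\mathcal R,\mathcal R_F\rangle\ge\|\mathcal R_F\|^2/2$. Suppose also that $\|\mathcal R\|\ge\zeta\varepsilon$. For $b$ large enough, $\|\mathcal R_F\|/4\ge\sigma(C_1p\bar\eta)^{1/2}$. Taking $\mathcal F=\mathcal R_F$ gives

$$
\mathbb E\big[e^{\ell(P_\perp\mathcal R)}1\{\mathcal Y\in\mathbb V\}\big]=\mathbb P(\mathcal Y+P_\perp\mathcal R\in\mathbb V)\le\exp\Big(-\frac{\|\mathcal R_F\|^2}{32\sigma^2}\Big)\le e^{-cp}.
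$$

On the exceptional set, the expectation is at most one. By Fubini's theorem and Markov's inequality, with probability tending to one,

$$
\int_{\|\mathcal R\|\ge\zeta\varepsilon}e^{\ell(P_\perp\mathcal R)}\,\Pi(d\mathcal R)\le e^{-cp/2}.
$$

Substituting this in (8) completes the proof. ∎

### A.3 Proof of Corollary 3.3

The $W_2$ distance bounds differences of means and of root mean squares. Since $\|P_T\mathcal Y\|^2/\sigma^2\sim\chi^2_{d_T}$, part (a) follows from Theorem 3.2 and Lemma A.1(c).

For (b), note that $T$ contains $v\circ U_{21}\circ\cdots\circ U_{D1}$ for every $v$. Hence $(P_T)_{\mathbf{jj}}\ge c\prod_{d\ge2}U_{d1}(j_d)^2$. By (A3), for each fixed $t>0$, all but a fraction $Ct^\gamma$ of the entries satisfy

$$
(P_T)_{\mathbf{jj}}\ge c_t\,p/p^*.
\tag{9}
$$

The squared $W_2$ distances between the posterior marginals and the Gaussian marginals sum to $o_P(\sigma^2p)$. Among the entries satisfying (9), the average squared distance after division by $\sigma_{\mathbf j}^2$ is therefore $o_P(1)$. Convergence in $W_2$ to a standard normal law implies convergence of quantiles. Letting $t\downarrow0$ proves the statement about endpoints.

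Among the entries satisfying (9), the variables $(P_T\mathcal Y)_{\mathbf j}/\sigma_{\mathbf j}$ are standard normal. Their average squared correlation is $O(d_T/p^2)$, because $\|P_T\|^2=d_T$. Indicators of two jointly normal variables have covariance at most their absolute correlation. By Chebyshev's inequality, the fraction of these variables in any fixed interval converges to its normal probability. Letting $\zeta$ and $t$ decrease to zero proves the coverage statement. ∎

### A.4 Proof of Theorem 3.4

We plant surplus components that cannot be detected. The calculation uses the second-moment method for spiked tensors (Perry et al., 2020) and the variance adjustment of Ingster et al. (2010).

Let $P_0$ be the law of the data in the stated experiment, and fix a small $b>0$. Independently draw the sum $\mathcal R$ of $K-r$ further components. Their scales $\sqrt p\,s_g$ are uniform on $[0,(b\varepsilon)^{1/D}]$. Their columns follow the prior conditioned on $\sum_j|H_{dg}(j)|^{\alpha_D}\le Cp$, an event whose probability tends to one. Then $\|\mathcal R\|\le Cb\varepsilon$.

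Let $P_1$ be the law of data generated with coefficient $\mathcal B^0+\mathcal R$ and covariance $\Omega-\|\mathcal R\|^2I$. This covariance has the form (2): subtract $\|\mathcal R\|^2$ from $\tau^2$, and rescale $\Gamma_1$ to keep $\tau\Gamma_1$ fixed.

*Step 1: $P_0$ and $P_1$ are close.* Condition on $(\mathcal B^0,\theta,Z)$ and rotate the observations to diagonalize $\Omega$, whose eigenvalues satisfy $\omega_i\ge1$. Given $\mathcal R$, the standardized residual $i$ and row $i$ of $X$ are standard Gaussians with cross-covariance $\mathcal R/\sqrt{\omega_i}$. Under $P_0$ they are independent. By Mehler's formula, the likelihood ratios for two values $\mathcal R,\mathcal R'$ have inner product

$$
\prod_{i=1}^N\big(1-\langle\mathcal R,\mathcal R'\rangle/\omega_i\big)^{-1}\le\exp\big(2N|\langle\mathcal R,\mathcal R'\rangle|\big).
$$

Take $\mathcal R'$ to be an independent copy of $\mathcal R$. The arithmetic–geometric mean inequality gives

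$$
N|\langle\mathcal R,\mathcal R'\rangle|\le b^2\sum_{g,g',d}|\langle H_{dg},H'_{dg'}\rangle|^D/p^{D-1}.
$$

Given the absolute values of the entries, each inner product is a sum of independent signs with coefficients $a_j$. Put $q=D/(D-1)=\alpha_D/2$. The Cauchy–Schwarz inequality gives $\sum_j|a_j|^q\le Cp$. Since $1<q\le2$, we have $\cosh x\le e^{|x|^q}$. Chernoff's bound then yields

$$
\mathbb P\big(|\langle H_{dg},H'_{dg'}\rangle|>x\big)\le2\exp(-cx^D/p^{D-1}).
$$

Each summand above thus has an exponential tail, uniformly in $p$. For small $b$, the conditional chi-square divergence is at most $Cb^2$. The total variation distance between $P_0$ and $P_1$ is consequently at most $Cb$.

*Step 2: small surplus scales are unlikely.* Let $\mathcal S_\eta$ be the event that $\tau^2\in[1/2,3]$, some $r$ scales satisfy $\sqrt p\,s_g\le C$, and the others satisfy $(\sqrt p\,s_g)^D\le C\eta\varepsilon$. Its prior probability is at most $Cp^{-K/2}(\eta\varepsilon)^{(K-r)/D}$.

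The parameters that generate $P_1$ have density at most $Cp^{K/2}(b\varepsilon)^{-(K-r)/D}$ with respect to the prior. The same bound holds for $P_1$ with respect to the prior predictive law. Under that law, the expected posterior equals the prior. For $\eta\le b$, Step 1 therefore gives

$$
\mathbb E_{P_0}\Pi_N(\mathcal S_\eta)\le Cb+C(\eta/b)^{1/D}.
\tag{10}
$$

*Step 3: conclusion.* Section A.1 applies along every sequence of true parameters satisfying the assumptions with fixed constants. Hence it applies under $P_0$. By (8) and Lemma A.5, $\|P_T\mathcal R\|\le\|\mathcal R\|/2$ with posterior probability tending to one. On $\mathcal H_L$, the lower bound on singular values gives $\|\mathcal R\|\ge L^{-D}(\sqrt p\,s_g)^D$ for every surplus component $g$.

By (7), $\|P_\perp\Delta\|\le\eta\varepsilon$ therefore implies $\mathcal S_\eta$, apart from vanishing posterior mass. Take $b=\sqrt\eta$ in (10) and let $\eta\downarrow0$. ∎

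### A.5 Expansion of the Compressed Likelihood

**Lemma A.1.** *There is a set $\Theta$, depending on $G_1,\dots,G_n$, on which $\tau^2=v_0+o(1)$, such that the following hold with probability tending to one.*

*(a) $\int(1+\|\Delta\|^2)1\{\theta\notin\Theta\text{ or }\|\Delta\|>1\}\,d\Pi_N\le e^{-p}$.*

*(b) Uniformly in $\theta\in\Theta$ and low-rank $\Delta$,*

$$
\log\{\phi_\theta(u-X\Delta)/\phi_\theta(u)\}=\ell(\Delta)+o(p+N\|\Delta\|^2).
$$

*(c) Uniformly in low-rank $\Delta$, $\|X\Delta\|^2=\{1+o(1)\}N\|\Delta\|^2$ and $|\langle\mathcal Y,\Delta\rangle|\le C\varepsilon\|\Delta\|$.*

*Proof.* We may assume that the entries of $X$ and the $G_i$ are bounded by $N$, and that $\sum_i\|u_i\|^4\le CN$. On polynomially bounded parameter sets with $\tau^2\ge N^{-2}$, the functions below have polynomial Lipschitz constants. A *net argument* means a union bound over a net of mesh $N^{-C}$, which has $e^{O(p\log N)}=e^{o(N)}$ points. Part (c) follows from chi-square concentration, a net argument and (F2).

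*Step 1: extreme parameters.* By (A1), $\theta_0$ can be chosen with $\|\Gamma_d\|\le C$. By Lemma A.2(a), an $N^{-C}$-neighborhood of $(\mathcal B^0,\theta_0)$ has prior mass at least $e^{-Cp\log N}$. The marginal likelihood is therefore at least

$$
\phi_{\theta_0}(u)\,e^{-Cp\log N}\ge e^{-CN}.
\tag{11}
$$

Put $\varrho=N^C(1+\prod_d\|\Gamma_d\|^2)$, so that $\tau^2I\preceq\Omega\preceq\tau^2\varrho I$. Then

$$
\phi_\theta(u-X\Delta)\le\tau^{-N}\exp\{-\|u-X\Delta\|^2/(2\tau^2\varrho)\}.
$$

By (c), $(1+\|\Delta\|^2)\phi_\theta(u-X\Delta)\le C(1+\tau^2\varrho)\tau^{-N}$. The prior integral of this bound outside

$$
N^{-2}\le\tau^2\le N^2,\qquad \max_d\|\Gamma_d\|\le N
\tag{12}
$$

is at most $e^{-cN\log N}$. Within (12), the exponential factor disposes of $\|\Delta\|>N^{C}$ for large $C$. By (11), we may assume (12) and $\|\Delta\|\le N^C$.

*Step 2: consistency.* Define

$$
V_i=\Omega_{0i}+\|\Delta\|^2I,\qquad d_i=\|V_i^{1/2}\Omega_i^{-1}V_i^{1/2}-I\|,
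$$

$$
l_i=\log\det(\Omega_iV_i^{-1}),\qquad Q_i=\|\Omega_i^{-1/2}(u_i-X_i\Delta)\|^2.
$$

By (4), $\mu_i:=\mathbb E(Q_i\mid G_i)=\operatorname{tr}(\Omega_i^{-1}V_i)$. By (F1), $\mathbb E(Q_i^2\mid G_i)\le C\mu_i^2$. Also $l_i\ge-C\log N$. Applying $x-1-\log x\ge c\{1\wedge(x-1)^2\}$ to the eigenvalues of $\Omega_i^{-1}V_i$ gives $l_i+\mu_i-m\ge c(1\wedge d_i^2)$.

Set $\Lambda=(N/p)^{1/4}\log N$ and $\rho=(p/N)^{1/4}(\log N)^{3/2}$. By (A2), $k^*\rho\to0$. We claim that

$$
l_i+\mathbb E(Q_i\wedge\Lambda\mid G_i)-m\ge c(1\wedge d_i^2)-C\rho.
$$

Fix a large constant $C_2$. If $\mu_i\le C_2\log N$, truncation lowers the mean by at most $C\mu_i^2/\Lambda\le C\rho$, and the claim follows. Otherwise, apply the same truncation bound to the smaller variable $Q_iC_2\log N/\mu_i$. This shows that the left side is at least one.

Conditionally on the $G_i$, Hoeffding's inequality and a net argument bound the deviation of $n^{-1}\sum_iQ_i\wedge\Lambda$ by $C\rho$. Moreover, $u^\top\Omega_0^{-1}u=N+O_P(\sqrt N)$. A fixed fraction of the subjects have $\|\Omega_{0i}\|\le C$, so $\sum_i\log\det(V_i\Omega_{0i}^{-1})\ge cn(1\wedge\|\Delta\|^2)$. Together these bounds give, uniformly,

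$$
\log\frac{\phi_\theta(u-X\Delta)}{\phi_{\theta_0}(u)}\le-c\sum_i(1\wedge d_i^2)-cn(1\wedge\|\Delta\|^2)+Cn\rho.
$$

By (11) and $p\log N=O(n\rho)$, the posterior integral of $1+\|\Delta\|^2$ is at most $e^{-p}$ outside the set where (12) holds and

$$
n^{-1}\sum_i(1\wedge d_i^2)+\|\Delta\|^2\le C\rho.
\tag{13}
$$

*Step 3: the error variance.* On (13), Hoeffding's inequality and a net argument give $\mathbb E(1\wedge d_1^2)\le C\rho$, where the expectation is over $G_1$ at fixed parameters.

The $(1,1)$ entry of $\Omega_1-V_1$ is $a+g^\top(\Psi-\Psi_0)g$, where $a=\tau^2-v_0-\|\Delta\|^2$ and $g\sim\mathcal N(0,I_{k^*})$. Its second moment is

$$
\{a+\operatorname{tr}(\Psi-\Psi_0)\}^2+2\|\Psi-\Psi_0\|^2\ge2a^2/(k^*+2).
$$

By (F1) and the Paley–Zygmund and Markov inequalities, with probability at least $c$ this entry has absolute value at least $c|a|/\sqrt{k^*}$ while $(V_1)_{11}\le C$. If $d_1\le1/2$, its absolute value is at most $2d_1(V_1)_{11}$. Hence $1\wedge(a^2/k^*)\le C\rho$, and $\tau^2=v_0+o(1)$.

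All the inverses are now bounded, so $\|\Omega_i^{-1}-\Omega_{0i}^{-1}\|\le C(1\wedge d_i)+C\|\Delta\|^2$. For a suitable $\eta_N\to0$, part (a) follows with

$$
\Theta=\Big\{\theta:\ |\tau^2-v_0|\le\eta_N,\ \max_d\|\Gamma_d\|\le N,\ \sum_i\|\Omega_i^{-1}-\Omega_{0i}^{-1}\|^2\le n\eta_N^2\Big\}.
$$

*Step 4: the expansion.* The logarithm in (b) equals $u^\top\Omega^{-1}X\Delta-\|\Omega^{-1/2}X\Delta\|^2/2$. Condition on $u$ and the $G_i$.

For the linear term, the Cauchy–Schwarz inequality gives $\|(\Omega^{-1}-\Omega_0^{-1})u\|^2=o(N)$ on $\Theta$. A net of mesh $N^{-C}$ for $\Theta$ alone has $e^{o(p)}$ points. By (F2), replacing $\Omega$ with $\Omega_0$ changes this term by $o(\sqrt{Np})\|\Delta\|$.

For the quadratic term, at most $n\eta_N$ blocks satisfy $\|\Omega_i^{-1}-\Omega_{0i}^{-1}\|>\sqrt{\eta_N}$. There are $e^{o(N)}$ sets of that many subjects. Chi-square tails and a net argument give $\sum_i\|X_i\Delta\|^2=o(N)\|\Delta\|^2$ over every such set. Hence the replacement changes this term by $o(N)\|\Delta\|^2$. Bernstein's inequality and a net argument give

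$$
\|\Omega_0^{-1/2}X\Delta\|^2=\{\operatorname{tr}\Omega_0^{-1}+o(N)\}\|\Delta\|^2.
$$

Finally, by (4) and Chebyshev's inequality, both $\operatorname{tr}\Omega_0^{-1}$ and $\|\Omega_0^{-1}u\|^2$ equal $NJ\{1+o_P(1)\}$. This proves (b). ∎

### A.6 Geometry of the Overfitted Prior

Call a row of $H_d$ *bounded* if its entries are at most $L$ in absolute value. Let $\mathcal H_L$ be the event that, for every $d$, at least three quarters of the rows of $H_d$ are bounded and its smallest singular value is at least $\sqrt p/L$.

The density $h$ of $H$ is a scale mixture of normal densities. By (A4),

$$
ce^{-Cx^2}\le h(x)\le C\log(2+1/|x|).
\tag{14}
$$

**Lemma A.2.** *(a) For $N^{-C}\le t\le1$, $\Pi(\|\Delta\|\le t)\ge(ct)^{rp}$.*

*(b) For $1/N\le t\le1$, $\Pi(\|\Delta\|\le t)\le(Ct)^{rp}$.*

*(c) For every $b$ there is an $L$ such that $\Pi(\|\Delta\|\le t,\ \mathcal H_L^c)\le e^{-bp}t^{rp}$ for $1/N\le t\le1$.*

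*Proof.* For (a), take $\sqrt p\,s_g\in[1,2]$ for $g\le r$, and require each of the $rp$ corresponding factor entries to be within $ct/\sqrt p$ of its true value. By (14) and (A3), this has probability at least $(ct)^{rp}$. The other components have total norm at most $t/2$ with probability at least $N^{-C}$, by taking their scales small.

For (b) and (c), suppose that $\|\Delta\|\le t$. The mode-$d$ matricization of $\mathcal B^0$ is $U_d$ times a matrix whose $r$ singular values are at least $c$. The columns of the matricization of $\mathcal B$ lie in the range of $H_d$. Hence some $\Phi\in\mathbb R^{K\times r}$ satisfies

$$
\|H_d\Phi-\sqrt p\,U_d\|\le Ct\sqrt p.
\tag{15}
$$

The existence of such a $\Phi$ depends only on $H_d$, so these events are independent across modes. It suffices to bound each probability by $(Ct)^{rp_d}$, and to gain an arbitrarily small exponential factor when $H_d$ violates $\mathcal H_L$.

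*Step 1: removing the choice of $\Phi$.* Choose $K$ rows of $H_d$ that form a matrix $H_*$ of largest absolute determinant. By Cramer's rule, the entries of $H_dH_*^{-1}$ are at most one in absolute value. Round $H_*\Phi$ to a grid of mesh $t$, and replace $\Phi$ with $H_*^{-1}$ times the rounded matrix. This preserves (15) with a larger constant. By (15), only $p^C$ grid points can occur.

Suppose also that $\|H_da\|<\sqrt p/L$ for a unit vector $a$. Replace $H_*a$ with a vertex of its cube in a grid of mesh $1/L$. By convexity of the norm, some vertex gives a new vector $a$ with $\|a\|\ge1$. It satisfies $\|H_da\|\le C\sqrt p/L$, and again only $p^C$ grid points can occur.

Take a union bound over the chosen rows and the grid points, and condition on $H_*$. At a polynomial cost, we may treat $\Phi$ and $a$ as fixed and the other $p_d-K$ rows as independent prior draws. When the singular value condition is not being used, set $a=0$.

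*Step 2: a bound for one row.* Write a row as $v=(\lambda_gz_g)_{g\le K}$. For a small constant $c_1\in(0,1)$, define

$$
\kappa=\frac{\|z\|^2}4+c_1\sum_g|\log\lambda_g|,\qquad
\psi(x)=\mathbb E\exp\Big\{\kappa-\frac{L^2\langle a,v\rangle^2}2-\frac{\|\Phi^\top v-x\|^2}{2t^2}\Big\}.
$$

Given $\lambda$, this is a Gaussian integral. With $\Upsilon=2\operatorname{diag}(\lambda_g^2)$, it equals a constant times

$$
t^r\,e^{c_1\sum_g|\log\lambda_g|}\,(1+L^2a^\top\Upsilon a)^{-1/2}\,\varphi_\lambda(x),
$$

where $\varphi_\lambda$ is the centered normal density with covariance $\Phi^\top(\Upsilon^{-1}+L^2aa^\top)^{-1}\Phi+t^2I$.

Put $\chi=1$ if $a=0$, and $\chi=L^{-c_1}$ otherwise. The factor $(1+L^2a^\top\Upsilon a)^{-1/2}$ is at most $\chi\, e^{c_1\sum_g|\log\lambda_g|}$. Partition the values of $\lambda$ into dyadic cells indexed by $\iota\in\mathbb Z^K$. By (A4), cell $\iota$ has probability at most $Ce^{-c\|\iota\|_1}$. Within a cell, the covariance changes by a factor of at most four. Thus $\varphi_\lambda\le2^r\varphi_\iota$, where $\varphi_\iota$ corresponds to the upper corner. For small $c_1$, we obtain

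$$
\psi(x)\le C\chi\, t^r\sum_\iota e^{-c\|\iota\|_1}\varphi_\iota(x).
$$

*Step 3: multiplying over rows.* Let $a_1,\dots,a_r$ be orthonormal eigenvectors of the covariance of $\varphi_\iota$. Its eigenvalues are at least $t^2$, so

$$
\varphi_\iota(x)\le\prod_{l=1}^r\big(|\langle a_l,x\rangle|\vee t\big)^{-1}.
$$

Assumption (A3) gives $\sum_j(|\langle a_l,x_{dj}\rangle|\vee t)^{-\gamma/2}\le Cp$. With $\vartheta=\gamma/(2r)$, Hölder's inequality gives $\sum_j\varphi_\iota(x_{dj})^\vartheta\le Cp$. Subadditivity of $x^\vartheta$ then yields $\sum_j\psi(x_{dj})^\vartheta\le Cp(\chi t^r)^\vartheta$. By the arithmetic–geometric mean inequality, the product over the remaining rows satisfies

$$
\prod_j\psi(x_{dj})\le(C\chi\,t^r)^{p_d-K},
$$

with $C$ independent of $L$.

On the events in Step 1, the negative terms in the exponents sum to at least $-Cp$. Markov's inequality proves (b), since $t^{-rK}$ is only polynomial in $p$. A small singular value gives the extra factor $L^{-c_1(p_d-K)}$. If more than a quarter of the rows are not bounded, their values of $\kappa$ sum to at least $b_Lp$, where $b_L\to\infty$ as $L\to\infty$. This gives the extra factor $e^{-b_Lp}$ and proves (c). ∎

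For the next lemma, let $\mathcal I=\sum_{l\le r}\mathbf e_l\circ\cdots\circ\mathbf e_l$ be the $r\times\cdots\times r$ diagonal tensor of ones. A tuple $A=(A_1,\dots,A_D)\in GL(r)^D$ acts on $\mathcal I$ by mode-wise multiplication.

**Lemma A.3.** *Fix $L$ and $M$. There are a constant $M'$ and a set $\mathbb A$ of at most $N^C$ tuples, all fixing $\mathcal I$ and lying in a fixed compact subset of $GL(r)^D$, with the following property. On $\mathcal H_L\cap\{\|\Delta\|\le M\varepsilon\}$, some $r$ components have scales and factor matrices of the form*

$$
\sqrt p\,s_g\in[1/M',M'],\qquad (U_d+E_d)A_d,\qquad \|E\|\le M'\varepsilon,\qquad A\in\mathbb A.
\tag{16}
$$

*The sum $\mathcal R$ of the other components satisfies (7), with a low-rank remainder.*

*Proof.* Put $b_{dg}=\sqrt p\,s_g\bigotimes_{d'\ne d}\beta_{d'g}$. The mode-$d$ matricization of $\mathcal B$ is $p^{-1/2}H_d[b_{d1},\dots,b_{dK}]^\top$. The bound on the smallest singular value of $H_d$ shows that each $b_{dg}$ is within $LM\varepsilon$ of $\bigotimes_{d'\ne d}\operatorname{span}U_{d'}$. Therefore

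$$
\sin\angle(\beta_{d'g},\operatorname{span}U_{d'})\le LM\varepsilon/\|b_{dg}\|\qquad(d'\ne d).
\tag{17}
$$

We always have $\|\beta_{dg}\|\ge\sqrt p\,s_g/L$. Suppose that $\beta_{dg}$ makes a sufficiently small angle with $\operatorname{span}U_d$. By (A3), half its coordinates then exceed $c\|\beta_{dg}\|/\sqrt p$ in absolute value. One of these lies in a bounded row, so $\|\beta_{dg}\|\le C\sqrt p\,s_g$.

Let $I$ be the set of $g$ with $\max_d\|b_{dg}\|>L'\varepsilon$, where $L'$ is a large constant. Take $g\in I$ and a maximizing $d$. By (17), the preceding upper bound applies to every $d'\ne d$. It follows that

$$
\|b_{d'g}\|=\|b_{dg}\|\,\|\beta_{dg}\|/\|\beta_{d'g}\|\ge c\|b_{dg}\|.
$$

A second use of (17) covers mode $d$ as well. Thus every margin of component $g$ has norm comparable to $\sqrt p\,s_g$, and its angle with the true span is at most $C\varepsilon/\|b_{dg}\|\le C/L'$. These constants do not depend on $L'$. In particular, component $g$ is within $C\varepsilon$ of $\mathcal U=\bigotimes_d\operatorname{span}U_d$.

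The columns $H_{dg}/\sqrt p$, $g\in I$, are within $C/L'$ of an $r$-dimensional space, and their smallest singular value is at least $1/L$. For large $L'$, this forces $|I|\le r$.

The sum $\mathcal R$ of the components outside $I$ is also within $C\varepsilon$ of $\mathcal U$. Its restriction to the bounded rows of mode one has norm at most $KLL'\varepsilon$. By (A3), this restriction retains a fixed fraction of the norm of every tensor in $\mathcal U$. Hence $\|\mathcal R\|\le C\varepsilon$.

The components in $I$ therefore sum to $\mathcal B^0+O(\varepsilon)$. The matricizations of this sum have $r$ singular values of order one. This forces $|I|=r$ and $\sqrt p\,s_g\asymp1$ for $g\in I$. Their factor matrices equal $U_dA'_d+O(\varepsilon)$, where $A'$ lies in a fixed compact subset of $GL(r)^D$ and $A'\mathcal I=\mathcal I+O(\varepsilon)$.

The orbit map $A\mapsto A\mathcal I$ has constant rank. By the rank theorem and compactness, $A'$ is within $C\varepsilon$ of the stabilizer of $\mathcal I$. Taking $\mathbb A$ to be an $\varepsilon$-net of the relevant compact part of the stabilizer gives (16).

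Since $A$ fixes $\mathcal I$, the main components sum to $\sum_l(U_{1l}+E_{1l})\circ\cdots\circ(U_{Dl}+E_{Dl})$. Expanding the products gives (7). The remainder has matricizations of rank at most $2r$. ∎

**Lemma A.4.** *Fix any sufficiently large $M'$, and let $\mathcal M$ be the set of configurations of $r$ components of the form (16). The representation (16) can be chosen measurably so that the following hold for $\xi=\mathcal LE$, some $w>0$ and some $\mathcal M'\subset\mathcal M$.*

*(a) $\Pi(\mathcal M',d\xi)\le w\,e^{o(p)}d\xi$ on $T$.*

*(b) $\Pi(\mathcal M\setminus\mathcal M')\le w\,e^{-a_Np}\operatorname{vol}_T(\|\xi\|\le\varepsilon)$, where $a_N\to\infty$.*

*(c) $\Pi(\mathcal M,d\xi)\ge w\,e^{-o(p)}d\xi$ on $\{\|\xi\|\le cM'\varepsilon\}$, with $c$ independent of $M'$.*

*Proof.* For fixed $A$ and $s$, the prior density of $E$ is

$$
f(E)=\prod_d|\det A_d|^{p_d}\prod_{j,g}h(y_{djg})/s_g,\qquad y_{djg}=\{(U_d+E_d)A_d\}_{jg}/s_g.
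$$

For $0<\eta<1$, define $f_\eta\le f$ by replacing $h$ with $h_\eta=h\wedge h(\eta)$. The function $x\mapsto h(\sqrt x)$ is a Laplace transform, so it is decreasing and log-convex. Consequently, $\log h_\eta(y)$ is Lipschitz in $y^2$. The array $y$ has norm at most $C\sqrt p$, and it moves by at most $C\sqrt p\,\varepsilon$ as $E$ ranges over the ball in (16). Hence

$$
|\log f_\eta(E)-\log f_\eta(0)|\le C_\eta\,p\,\varepsilon.
\tag{18}
$$

To control the pole, temporarily give $E$ independent $\mathcal N(0,\varepsilon^2/p)$ entries. Then $y_{djg}$ is normal with mean $\langle a,x_{dj}\rangle$ and variance $\varepsilon^2\|a\|^2$, for a vector $a$ with $\|a\|\asymp1$ that does not depend on $j$. For $j$ uniformly distributed and $t\le1$, (A3) gives

$$
\mathbb P(|y_{djg}|\le t)\le C\min\{(t+\varepsilon)^\gamma,\ t/\varepsilon\}\le Ct^{\gamma/2}.
$$

The rows are independent. By (14), for every fixed integer $q\ge2$,

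$$
\log\mathbb E(f/f_\eta)^q\le C_q\sum_{d,j,g}\mathbb E\big[\log^{qr}(2+1/|y_{djg}|)\,1\{|y_{djg}|<\eta\}\big]\le p
$$

once $\eta$ is small enough. Thus $\mathbb E[(f/f_\eta)1\{f/f_\eta>e^{\zeta p}\}]\le e^{p-(q-1)\zeta p}$ for every $\zeta>0$. On the ball in (16), the auxiliary Gaussian density is at least $e^{-Cp}/\operatorname{vol}(\|E\|\le\varepsilon)$. Together with (18), this bounds the integral of $f$ over the part of the ball where $f/f_\eta>e^{\zeta p}$ by

$$
f_\eta(0)\operatorname{vol}(\|E\|\le\varepsilon)\,e^{Cp+C_\eta p\varepsilon-(q-1)\zeta p}.
\tag{19}
$$

Now let $q\to\infty$, $\zeta=q^{-1/2}$ and $\eta\to0$, slowly enough that $C_\eta\varepsilon\to0$.

Let $w_0$ be the maximum over $A\in\mathbb A$ of $\int f_\eta(0)\,\Pi(ds)$, where $s$ ranges as in (16). Use a fixed maximizing $A$ in the representation whenever possible. Let $\mathcal M'$ consist of the configurations whose chosen representation has $f/f_\eta\le e^{\zeta p}$. Since $|\mathbb A|=e^{o(p)}$, (18) shows that the density of $E$ is at most $w_0e^{o(p)}$ on $\mathcal M'$ and at least $w_0e^{-o(p)}$ on $\mathcal M$. The mass of $\mathcal M\setminus\mathcal M'$ is bounded through (19).

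Finally, push these measures forward by $\mathcal L$. Its kernel has bounded dimension, and its nonzero singular values lie in $[c,C]$. The fibers therefore contribute only polynomial factors. The three claims follow with $w$ equal to $w_0$ divided by the product of these singular values. ∎

### A.7 Auxiliary Lemmas

In both lemmas, $\mathcal R$ is the sum of $K-r\ge1$ components drawn from $\Pi$, and $H_d$ contains only their columns.

**Lemma A.5.** *For every $\zeta>0$ there is a $c>0$ such that $\Pi(\|P_T\mathcal R\|>\zeta\|\mathcal R\|)\le e^{-cp}$.*

*Proof.* Let $T_d$ be the tensor product of $\mathbb R^{p_d}$ in mode $d$ and $\operatorname{span}U_{d'}$ in the other modes. The projections on these spaces commute, and $T\subset\sum_dT_d$. Hence $\|P_T\mathcal R\|^2\le\sum_d\|P_{T_d}\mathcal R\|^2$. If $O_d$ is an orthonormal basis for the range of $H_d$, it follows that

$$
\|P_T\mathcal R\|\le C\max_d\|U_d^\top O_d\|\,\|\mathcal R\|.
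$$

By (A3), the rows of $U_d$ with norm above $b/\sqrt p$ have total squared norm at most $Cb^{-\gamma}$. Multiplying the rows of $H_d$ by independent signs does not change its law. After this multiplication, the other rows contribute to each entry of $U_d^\top O_d$ a sum of random signs with variance at most $b^2/p$. Choose $b$ large and apply Hoeffding's inequality. ∎

**Lemma A.6.** *Suppose that $\mathbb E\lambda^\alpha=\infty$ for some $0<\alpha<\alpha_D$. For every $b>0$ there are $\eta\in(0,1/2)$ and $c>0$ with the following property. With probability at least $1-e^{-cp}$, some product $F=F_1\times\cdots\times F_D$ with $|F_d|\le2K\eta p$ satisfies*

$$
\|\mathcal R_F\|^2\ge b\,\eta\log(1/\eta)\,\|\mathcal R\|^2.
$$

*Proof.* For fixed $x>0$, put

$$
\eta(x)=\mathbb P(|H|>x),\qquad V(x)=\mathbb E(H^2\wedge x^2),\qquad f(x)=x^2\eta(x)/V(x)\le1.
$$

Let $F_d$ index the rows $v$ of $H_d$ with $\|v\|_\infty>x$. Set $\bar v=(xv/\|v\|_\infty)1\{\|v\|_\infty>x\}$. Sign symmetry and exchangeability make $\mathbb E\bar v\bar v^\top$ a multiple of the identity. Its trace is at least $x^2\eta(x)$.

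Apply Hoeffding's inequality to the indicators of $F_d$, to the entries of $\bar v\bar v^\top$, and to the squared entries of the rows outside $F_d$. All these variables are bounded. Except with probability $e^{-c_xp}$, we get $|F_d|\le2K\eta(x)p$ and

$$
H_{d,F_d}^\top H_{d,F_d}\succeq c\,p\,x^2\eta(x)I,\qquad H_{d,F_d^c}^\top H_{d,F_d^c}\preceq C\,p\,V(x)I,
$$

where $c$ and $C$ do not depend on $x$. Thus $H_{d,F_d}^\top H_{d,F_d}\succeq cf(x)H_d^\top H_d$. The tensor $\mathcal R$ is the image of a diagonal tensor under $\bigotimes_dH_d$. Taking Kronecker products of these inequalities gives

$$
\|\mathcal R_F\|^2\ge c\,f(x)^D\,\|\mathcal R\|^2.
$$

This holds for all values of the scales, including those for which components nearly cancel.

It remains to show that $f^D/\{\eta\log(1/\eta)\}$ is unbounded as $x\to\infty$. Suppose that it is bounded. By (A4), $\eta(x)$ decays at least polynomially, and hence so does $f(x)$. Since $(\log V)'(x)=2f(x)/x$, the function $V$ is bounded. Therefore $(x^2\eta)^D\le C\eta\log(1/\eta)$, which gives

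$$
\eta(x)\le x^{-2D/(D-1)+o(1)}.
$$

Every positive moment of $|H|$ of order below $\alpha_D$ is then finite. This contradicts $\mathbb E|H|^\alpha=\mathbb E\lambda^\alpha\,\mathbb E|z|^\alpha=\infty$. ∎
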